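# KNOWN-ERROR INFERENCE FOR REGRESSION QUANTILES OF A BOUNDED MISMEASURED OUTCOME: UNKNOWN ORDINARY SMOOTH ERRORS AND NO LINEAR QUANTILE MODEL

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study quantile regression when the outcome carries an independent, additive, mean-zero error and there are no replicates or validation data. The limit theory of Hausman, Luo and Palmer requires a parametric error family and conditional quantiles that are linear at every level. We remove both requirements. The error needs a finite variance and a polynomial lower bound on its characteristic function. The latent outcome must have smooth conditional densities, bounded away from zero on bounded intervals whose endpoints are unknown smooth functions of the covariates. The width of these intervals must have a density, and the conditional characteristic functions must share no complex zero. If also the regression plane lies inside the support and the residual satisfies a Sobolev condition, a two-step estimator is asymptotically equivalent, uniformly in the quantile level, to the deconvolution estimator that knows the error law. When the characteristic function of the error has an exact power tail, undersmoothing gives a normal limit with an explicit variance and valid simultaneous bootstrap intervals.

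**Keywords:** Measurement Error, Quantile Regression, Blind Deconvolution, Wiener–Hopf Method

## 1. Introduction

Wages, consumption and many other economic outcomes are reported with error. Classical error in the outcome leaves least squares consistent, but it biases the regression quantiles of Koenker and Bassett (1978); see Hausman (2001). This paper asks how much must be assumed in order to do inference on the latent regression quantiles from one contaminated sample.

The closest work is Hausman, Luo and Palmer (2016, henceforth HLP), published in revised form as Hausman, Liu, Luo and Palmer (2021). Their Theorem 2 gives a normal limit for a sieve maximum likelihood estimator. Su (2026) extends the theory to an endogenous regressor. These limit theorems assume that the error density is known up to finitely many parameters and that all conditional quantiles are linear. Their normalizations depend on the small eigenvalues of a growing information matrix.

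We need neither a parametric error law nor linearity at any quantile. Our target is the coefficient that quantile regression would estimate from error-free data. From the model of HLP we keep three of its implications. The latent conditional densities jump at the ends of a bounded support, the width of the support varies with the covariates, and the conditional characteristic functions have no common zero. Under these and the regularity conditions stated below, our main result, Theorem 3, shows that estimating the error law has no first-order effect on the estimated coefficients.

With a suitable frequency cutoff the estimator converges at the rate $n^{-r/(2r+2\lambda-1)}$. Here $r\ge2$ is the smoothness of the latent distribution functions and $\lambda$ is the decay exponent of the error characteristic function. This is the minimax rate for a single quantile in deconvolution with a *known* error law (see Dattner, Reiß and Trabs, 2016). With an exact tail condition on the error and undersmoothing, we obtain a normal limit with a closed-form variance and simultaneous confidence intervals.

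The idea is as follows. Suppose that we deconvolve with the wrong error law and still obtain densities with sharp edges, on supports no wider than the true ones. Up to a shift, the lower edges force the ratio of the two error characteristic functions to be bounded and analytic in the upper half-plane. The upper edges force the same in the lower half-plane. By Liouville's theorem the ratio is constant. We prove a quantitative version of this argument that allows for unknown endpoint functions.

Several ingredients come from elsewhere. Gassiat, Le Corff and Lehéricy (2022) use a no-common-zero condition to identify deconvolution models with unknown noise, and obtain logarithmic rates. Eliminating a common factor by cross-multiplication is standard in blind channel identification (Xu et al., 1995), as are support constraints in blind image restoration (Kundur and Hatzinakos, 1996). Gluing two half-planes is the classical Wiener–Hopf argument. Florens, Simar and Van Keilegom (2020) use a support boundary to handle unknown symmetric noise. Our second step is a regression version of known deconvolution quantile estimators.[^1] What is new is the bound on the estimated error law in Theorem 2 and the limit theory that it makes possible.

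[^1]: See Hall and Lahiri (2008) for a known error law and Dattner, Reiß and Trabs (2016) for an auxiliary sample of errors. Wang, Stefanski and Zhu (2012) use a corrected loss for mismeasured covariates. Kato and Sasaki (2019) construct bootstrap bands for errors-in-variables regression from an auxiliary error sample.

Section 2 sets out the model and proves identification. Section 3 estimates the error law. Section 4 contains the main theorem and the bootstrap, and Section 5 concludes. All proofs are in the Appendix.

**Notation.** Let $\langle z\rangle=(1+|z|^2)^{1/2}$, and let $\mathbb C_\pm$ be the closed upper and lower half-planes. The average over observations $j=1,\dots,n$ is $\mathbb E_n$. Generic constants $c,C>0$, and those hidden in $\lesssim$ and $O(\cdot)$, may depend on the data-generating process but not on $n$ or the quantile level. Put $\eta_n=n^{-1/2}\log n$.

## 2. Model and Identification

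We observe $n$ independent copies of $(X,Y)$, where $X\in\mathcal X\subset\mathbb R^d$ and

$$Y=Y^*+\varepsilon,\qquad \varepsilon\text{ is independent of }(X,Y^*),\qquad E\varepsilon=0.\tag{2.1}$$

Let $\psi$ be the characteristic function of $\varepsilon$. Let $f_x$, $F_x$ and $\phi_x$ be the density, distribution function and characteristic function of $Y^*$ given $X=x$. The target $\beta(\tau)$ minimizes the expected check loss of $Y^*-X'b$. Equivalently, it solves

$$m_\tau(b):=E[X\{F_X(X'b)-\tau\}]=0.\tag{2.2}$$

If the $\tau$th conditional quantile is linear, it equals $x'\beta(\tau)$. Otherwise $x'\beta(\tau)$ is the linear approximation studied by Angrist, Chernozhukov and Fernández-Val (2006).

**Example 1.** Let $Y^*=X'b+V_1+V_2$, where $V_1$ is uniform on $[0,1]$, $V_2=\pm1/2$ with equal probabilities, and $X,V_1,V_2$ are independent. Moving $V_2$ into the error leaves the data unchanged, and the latent conditional law is uniform in both versions. The covariates must therefore do more than shift the location.

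### 2.1. Identification and Regularity Conditions

For real $r\ge2$ and $M\ge1$, let $\mathcal D(r,M)$ be the set of probability densities $f$ that vanish outside some interval $[l,u]\subset[-M,M]$ and, on that interval, satisfy $f\ge1/M$ and $\|f\|_{C^{r-1}}\le M$. This is the Hölder norm, so $r=2$ means that $f$ is Lipschitz on its support.

*Condition C1 (Latent distribution).*

1. $\mathcal X$ is bounded and $E[XX']$ is nonsingular.
2. $f_x\in\mathcal D(r,M)$ for all $x\in\mathcal X$. Its support is denoted $[l(x),u(x)]$.

*Condition C2 (Variation with the covariates).*

1. The width $u(X)-l(X)$ has a Lebesgue density.
2. There is no $z\in\mathbb C$ such that $\phi_X(z)=0$ almost surely.

Some covariates may be discrete, and these conditions ask for no smoothness of $f_x$ in $x$.

**Theorem 1 (Identification).** *Assume (2.1), C1 and C2. Suppose that a second model of the form (2.1), with conditional densities $\tilde f_x\in\mathcal D(2,\tilde M)$ for some $\tilde M$, gives the same law of $(X,Y)$. Then $\tilde f_X=f_X$ almost surely, and the two error laws coincide.*

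*Proof.* See Appendix A.1. □

This is a variant of Theorem 1 of Gassiat, Le Corff and Lehéricy (2022), in which the no-common-zero condition is imposed on the true model alone. We include it because its proof is the template for Section 3.

## 3. Estimator of the Error Distribution

### 3.1. The Narrowest Fit

The estimator takes as given $r$, $M$ and a class $\mathcal L$ of candidate endpoint functions.

*Condition C3 (Endpoints).* The functions $l$ and $u$ belong to a class $\mathcal L$ of measurable maps $\mathcal X\to[-M,M]$ whose covering numbers satisfy $\log N(t,\mathcal L,\|\cdot\|_\infty)\le Ct^{-2\kappa}$ for $0<t\le1$, where $0<\kappa<1/2$.

A bounded set of linear functions qualifies for every $\kappa$. A Hölder ball of order $p$ in $d_c$ continuous covariates qualifies if $p>d_c$, with $\kappa=d_c/(2p)$.

*Condition C4 (Ordinary smoothness).* $E\varepsilon^2<\infty$ and $|\psi(s)|\ge c\langle s\rangle^{-\lambda}$ on $\mathbb R$, where $\lambda>1-\kappa$.

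For an index $p=(\omega,g)$, with $\omega\in\mathbb R^d$, $|\omega|\le1$ and $g\in\mathcal L$, define

$$\hat A_p(s)=\mathbb E_n\big[e^{i\omega'X_j+is(Y_j-g(X_j))}\big],\qquad A_p(z)=E\big[e^{i\omega'X-izg(X)}\phi_X(z)\big].\tag{3.1}$$

Thus $E\hat A_p=\psi A_p$.

**Definition 1 (Fit).** A *fit* consists of functions $\tilde l,\tilde u\in\mathcal L$, densities $\tilde f_1,\dots,\tilde f_n\in\mathcal D(r,M)$ with supports $[\tilde l(X_j),\tilde u(X_j)]$, and a characteristic function $\tilde\psi$, such that

$$|\hat A_p(s)-\tilde\psi(s)\tilde A_p(s)|\le\eta_n\langle s\rangle^\kappa\ \text{ for all }s\in\mathbb R\text{ and all }p,\qquad\Big|\mathbb E_n\Big[Y_j-\int y\tilde f_j(y)\,dy\Big]\Big|\le\eta_n.\tag{3.2}$$

Here $\tilde A_p(z)=\mathbb E_n[e^{i\omega'X_j-izg(X_j)}\tilde\phi_j(z)]$, and $\tilde\phi_j$ is the characteristic function of $\tilde f_j$.

**Definition 2 (Error estimator).** Choose a fit whose mean width $\mathbb E_n[\tilde u(X_j)-\tilde l(X_j)]$ is within $\eta_n$ of the infimum over all fits, and set $\hat\psi=\tilde\psi$. If there is no fit, set $\hat\psi=1$.

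Our bounds hold for every such choice. All selections are taken to be measurable.

### 3.2. Bounds for the Estimator

The estimator $\hat\psi$ uses neither $\lambda$ nor a bandwidth. We assess it up to a frequency $T=T_n$, which will be the cutoff of the second step.

*Condition C5 (Cutoff).* $T\gtrsim n^{1/(2r+2\lambda-1)}$, and $T^{\lambda+1+\kappa}\lesssim n^{1/2-c}$ for some $c>0$.

Since $r\ge2>3/2+\kappa$, the choice $T=n^{1/(2r+2\lambda-1)}$ is always allowed, and so are slightly larger powers of $n$. Put

$$\rho=\lambda+\kappa-1>0,\qquad\delta_n=T^{-r-1}+\eta_nT^\rho,\qquad v_n=T^{\lambda-1/2}/\sqrt n.$$

Condition C5 gives

$$\delta_nT^2\lesssim n^{-c},\qquad T^{-r}\lesssim v_n,\qquad\delta_n\lesssim v_nT^{\kappa-1/2}\log n.\tag{3.3}$$

**Theorem 2 (Error law).** *Under C1–C5, for every $\gamma>0$, with probability tending to one,*

$$\Big|\frac{\psi(s)}{\hat\psi(s)}-1\Big|\lesssim n^\gamma\delta_n\langle s\rangle^2\qquad\text{for all }|s|\le T.$$

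*Proof.* See Appendix A.2. □

The sampling error of a deconvolved quantile is $O_p(v_n)$. By (3.3), the error in $\hat\psi$ at any fixed frequency is smaller than $v_n$ by a power of $n$.

## 4. Quantile Estimation

Fix an even $C^\infty$ function $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/2,1/2]$ and vanishes outside $[-1,1]$. Define

$$I_\psi(v)=\frac12-\frac1\pi\int_0^T\operatorname{Im}\Big[\frac{e^{isv}}{\psi(s)}\Big]\chi(s/T)\frac{ds}s.$$

The average of $I_\psi(v+\varepsilon)$ over $\varepsilon$ is $I_1(v)$, a smoothed version of $1\{v<0\}$.

Split the sample into two halves and compute $\hat\psi$ on each. Reset it to one on $[0,1/n]$, and to one everywhere if it has a zero in $[0,T]$. Let $\hat\psi_j$ be the estimate from the half that does not contain observation $j$.

**Definition 3 (Quantile estimator).** For a compact convex set $\mathcal B\subset\mathbb R^d$, let

$$\hat\beta(\tau)\in\arg\min_{b\in\mathcal B}|\hat m_\tau(b)|,\qquad\hat m_\tau(b)=\mathbb E_n\big[X_j\{I_{\hat\psi_j}(Y_j-X_j'b)-\tau\}\big].$$

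The infeasible known-error estimator $\beta^o(\tau)$ is defined in the same way, with $\psi$ in place of every $\hat\psi_j$.

Let $\mathcal T\subset(0,1)$ be the set of levels of interest. It may be a single point.

*Condition C6 (Target).*

1. For some $c_0>0$ and all $\tau\in\mathcal T$, the ball of radius $c_0$ about $\beta(\tau)$ lies in $\mathcal B$, and $l(X)+c_0\le X'\beta(\tau)\le u(X)-c_0$ almost surely.
2. For some $\vartheta\in(\kappa,1/2)$, the functions $\Phi_\tau(s)=E[Xe^{is(Y^*-X'\beta(\tau))}]$ satisfy $\sup_{\tau\in\mathcal T}\int\langle s\rangle^{2+2\vartheta}|\Phi_\tau(s)|^2ds<\infty$.

Part 2 says that averaging over $X$ smooths out the jumps in the density of the residual. The linear model with a continuous regressor satisfies all our conditions on $(X,Y^*)$.

**Lemma 1 (The linear model).** *Let $Y^*=X'\beta(U)$, with $U$ uniform on $[0,1]$ and independent of $X$. Assume C1(1), that $\beta\in C^r[0,1]$, and that its derivative satisfies $x'\dot\beta\ge c$ for $x\in\mathcal X$. Suppose that for one coordinate $k$ we have $|\dot\beta_k|\ge c$, and that $X_k$ has a density given the other covariates whose total variation has finite mean. Then, for $M$ and $\mathcal B$ large enough, C1–C3 and C6 hold for all $0<\kappa<\vartheta<1/2$ and every compact $\mathcal T\subset(0,1)$.*

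*Proof.* See Appendix A.3. □

**Example 2.** Let $X=(1,W)'$ and $Y^*=\mu(W)+\sigma(W)V$, with $W,V$ independent and uniform on $[0,1]$. Let $\mu,\sigma$ be twice continuously differentiable, with $\sigma,\sigma'>0$. The zeros of $\phi_x$ are the nonzero multiples of $2\pi/\sigma(w)$, so C1–C3 hold with $\kappa=1/4$. If the slope in $\beta(\tau)$ avoids the ranges of $\mu'$ and $\mu'+\sigma'$, integration by parts in $w$ gives $\Phi_\tau(s)=O(s^{-2})$, and hence C6(2). For fixed $\tau$, this and C6(1) hold whenever $(\mu,\sigma)$ is close enough to $(0,1+w)$ in $C^2$. No conditional quantile need be linear.

The explicit variance uses one more condition.

*Condition C7 (Tail of $\psi$).* For some $a\in\mathbb R$ and some complex $c_\varepsilon\ne0$, $s^\lambda e^{-isa}\psi(s)\to c_\varepsilon$ as $s\to+\infty$.

Laplace and centered gamma errors satisfy C7. So does any density that obeys the discontinuity condition of HLP, $f_\varepsilon^{(\lambda)}=h+\delta(\cdot-a)$, with $h$ integrable. Neither $a$ nor $c_\varepsilon$ need be known.

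Let $f_Y(\cdot|x)$ be the conditional density of the observed outcome, and put

$$D_\tau=E[XX'f_X(X'\beta(\tau))],\qquad\xi_j(\tau)=D_\tau^{-1}X_j\{I_\psi(Y_j-X_j'\beta(\tau))-\tau\}.$$

**Theorem 3 (Known-error limit theory).** *Assume C1–C6.*

*(1) For some $c>0$,*

$$\sup_{\tau\in\mathcal T}\big|\hat\beta(\tau)-\beta(\tau)+\mathbb E_n\xi_j(\tau)\big|+\sup_{\tau\in\mathcal T}\big|\hat\beta(\tau)-\beta^o(\tau)\big|=O_p(n^{-c}v_n).$$

*Moreover, $\hat\beta(\tau)-\beta(\tau)$ is $O_p(v_n)$ for each $\tau\in\mathcal T$ and $O_p(v_n\sqrt{\log n})$ uniformly on $\mathcal T$. For $T=n^{1/(2r+2\lambda-1)}$ we have $v_n=n^{-r/(2r+2\lambda-1)}$.*

*(2) If also C7 holds and $T^{-r}=o(v_n)$, then for each $\tau\in\mathcal T$,*

$$\frac{\sqrt n}{T^{\lambda-1/2}}\big(\hat\beta(\tau)-\beta(\tau)\big)\to_d\mathcal N(0,V_\tau),$$

*where $V_\tau$ is the positive definite matrix*

$$V_\tau=\frac{\int_0^1t^{2\lambda-2}\chi(t)^2\,dt}{\pi|c_\varepsilon|^2}\;D_\tau^{-1}\,E\big[XX'f_Y(X'\beta(\tau)+a\mid X)\big]\,D_\tau^{-1}.$$

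*Proof.* See Appendix A.3. □

*Remark.* Theorem 2 of HLP gives the bound $J^\lambda/\sqrt n$ for $J$ knots, provided that $J^{2\lambda+1}/\sqrt n\to0$ and $J^{\lambda+r}/\sqrt n\to\infty$. Read $\lambda$ as the decay exponent of $\psi$, which is what their equation (4.3) gives. Their conditions then require $r>\lambda+1$, and their bound is slower than $n^{-r/(2r+2\lambda)}$. Theorem 3 has a faster rate, covers every $r\ge2$, and needs no condition on the eigenvectors of an information matrix. In the linear model it does add the design conditions of Lemma 1 and a finite error variance. The root-$n$ statement of HLP about the error parameters has no counterpart here, because our error law is nonparametric.

### 4.1. Inference via Bootstrap

Let $\hat D_\tau$ be the Jacobian of $\hat m_\tau$ at $\hat\beta(\tau)$, and set

$$\hat\xi_j(\tau)=\hat D_\tau^{-1}X_j\{I_{\hat\psi_j}(Y_j-X_j'\hat\beta(\tau))-\tau\}.$$

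Fix a coordinate $k$ and a nonrandom grid $\mathcal T_n\subset\mathcal T$ of at most $n$ points. Put $\hat\sigma(\tau)^2=n^{-1}\mathbb E_n\hat\xi_{jk}(\tau)^2$. Draw independent standard normal weights $w_j$. Let $\hat q$ be the $1-\alpha$ quantile, given the data, of $\max_{\tau\in\mathcal T_n}|\mathbb E_n[w_j\hat\xi_{jk}(\tau)]|/\hat\sigma(\tau)$. The error law is not re-estimated in the bootstrap.

**Theorem 4 (Simultaneous intervals).** *Assume C1–C7 and $T^{-r}\lesssim n^{-c}v_n$ for some $c>0$. Then, for $\alpha\in(0,1)$,*

$$P\big(|\hat\beta_k(\tau)-\beta_k(\tau)|\le\hat q\,\hat\sigma(\tau)\text{ for all }\tau\in\mathcal T_n\big)\to1-\alpha.$$

*Proof.* See Appendix A.3. □

## 5. Conclusion

Under C1–C6, variation in the support of the latent outcome determines an unknown error law so accurately that deconvolved regression quantiles behave, to first order, as if that law were known. No linear quantile model is needed.

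The results have limits. They exclude normal errors and latent densities that vanish at their endpoints. The asymptotics are for a fixed data-generating process. The first step is a nonconvex, infinite-dimensional program for which we give no algorithm, and the cutoff $T$ is not chosen from the data.

## Appendix A. Proofs of Lemmas and Theorems

### A.1. Results in Section 2

For $f\in\mathcal D(r,M)$ with support $[l,u]$, put $\alpha_f(z)=\int_0^{u-l}f(l+t)e^{izt}dt$. Integration by parts gives

$$-iz\,\alpha_f(z)=f(l)-f(u)e^{iz(u-l)}+\int_0^{u-l}f'(l+t)e^{izt}dt.\tag{A.1}$$

Hence $|\alpha_f(z)|\lesssim\langle z\rangle^{-1}$ on $\mathbb C_+$, uniformly in $f$. Let $\Pi_f(t)=\sum_{0\le k<r-1}f^{(k)}(l)t^k/k!$. Since $u-l\ge1/M$, we have, uniformly in $f$,

$$|f(l+t)-\Pi_f(t)|\lesssim t^{r-1}\quad(t\ge0),\qquad y\,\alpha_f(iy)=\sum_{0\le k<r-1}f^{(k)}(l)y^{-k}+O(y^{1-r})\quad(y>0).\tag{A.2}$$

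The second statement follows by integrating the first against $e^{-yt}$.

Now average (A.1) over $f=f_X$. By C2(1), the last two terms average to the Fourier transform of an integrable function on $[0,\infty)$. Such a transform tends to zero as $|z|\to\infty$ in $\mathbb C_+$. In the notation of (3.1),

$$-izA_{0,l}(z)\to Ef_X(l(X))>0\qquad\text{as }|z|\to\infty\text{ in }\mathbb C_+.\tag{A.3}$$

By reflection, each statement about lower endpoints and $\mathbb C_+$ has a counterpart for upper endpoints and $\mathbb C_-$.

**Proof of Theorem 1.** For $x$ in a set of probability one, $\psi\phi_x=\tilde\psi\tilde\phi_x$ on $\mathbb R$. All four factors are nonzero near the origin, and $\phi_x,\tilde\phi_x$ are entire. So $K=\tilde\phi_x/\phi_x$ is a meromorphic function that does not depend on $x$. By C2(2) it is entire.

For two such points $x_1,x_2$ we get $f_{x_1}*\tilde f_{x_2}=f_{x_2}*\tilde f_{x_1}$. Comparing supports shows that $\tilde l-l=h_0$ and $\tilde u-u=h_1$ are constants. In particular the second model also satisfies C2(1). Averaging over $X$ gives

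$$E[e^{-iz\tilde l(X)}\tilde\phi_X(z)]=K(z)e^{-izh_0}A_{0,l}(z).$$

By (A.3) for both models, $K(z)e^{-izh_0}$ has a finite nonzero limit at infinity in $\mathbb C_+$. Likewise $K(z)e^{-izh_1}$ has one in $\mathbb C_-$. On the real line the two statements force $h_0=h_1$. Liouville's theorem and $K(0)=1$ give $K(z)=e^{izh_0}$.

Both errors have mean zero, so $h_0=0$. Thus $\tilde\phi_x=\phi_x$. The zeros of $\phi_x$ are isolated, so $\tilde\psi=\psi$ by continuity. □

### A.2. Results in Section 3

Throughout this subsection C1–C5 hold, and we write $\eta=\eta_n$ and $\delta=\delta_n$. Constants do not depend on the fit.

**Lemma 2 (Bézout identities).** *There are indices $p_0=(0,l)$ and $p_1=(\omega_1,l)$, and nonrandom functions $G_0,G_1$ analytic near $\mathbb C_+$, such that $G_0A_{p_0}+G_1A_{p_1}=1$ and:*

*(a) $|G_m(z)|\lesssim\langle z\rangle$ on $\mathbb C_+$ and $|G_m'(s)|\lesssim\langle s\rangle^2$ on $\mathbb R$;*

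*(b) $G_1(0)=G_1'(0)=0$;*

*(c) as $y\to\infty$, $G_m(iy)/y$ is a polynomial in $1/y$ plus $O(y^{1-r})$.*

*Likewise, there are $q_0=(0,u)$, $q_1=(\omega_1^u,u)$ and $H_0,H_1$ analytic near $\mathbb C_-$, with $H_0A_{q_0}+H_1A_{q_1}=1$ and the bounds in (a) on $\mathbb C_-$.*

*Proof.* By (A.3), the entire function $A_{0,l}$ has finitely many zeros $z_k$ in $\mathbb C_+$. None of them is the origin. The map $\omega\mapsto A_{\omega,l}(z_k)$ is the Fourier transform of the compactly supported measure $e^{-iz_kl(x)}\phi_x(z_k)P_X(dx)$, which is nonzero by C2(2). This map is real analytic and not identically zero, so it vanishes only on a null set. Choose $|\omega_1|\le1$ outside these finitely many null sets.

By Hermite interpolation there is a polynomial $P$ such that $G_1(z)=z^2P(z)/(z+i)^{N}$ agrees with $1/A_{p_1}$ at each $z_k$, to the multiplicity of that zero. Here $N-2$ is the total multiplicity and $\deg P\le N-2$. Put $G_0=(1-G_1A_{p_1})/A_{p_0}$. Its singularities in $\mathbb C_+$ are removable.

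Part (b) is clear. Part (a) follows from (A.3), because $G_1$ and $A_{p_m}$ are bounded on $\mathbb C_+$ and have bounded derivatives on $\mathbb R$. Part (c) follows from (A.2), because $G_1$ is analytic at infinity and $yA_{p_0}(iy)$ has a positive limit. □

Let $A_p^n$ be $A_p$ with $E$ replaced by $\mathbb E_n$.

**Lemma 3 (Uniform deviations).** *With probability tending to one, for all real $s$ and all $p$,*

$$|\hat A_p(s)-\psi(s)A_p(s)|+|A_p^n(s)-A_p(s)|\le\eta\langle s\rangle^\kappa,$$

*and also $|\mathbb E_n[Y_j-E(Y^*_j|X_j)]|+|(\mathbb E_n-E)[Y-l(X)]|\le\eta$.*

*Proof.* The last claim follows from Chebyshev's inequality. For the first, fix $S\ge1$ and consider the summands of $\hat A_p(s)$ and $A_p^n(s)$ with $|s|\le S$. They are bounded by one. Moving $s$ and $\omega$ by $t$, and $g$ by $t/S$, changes them by at most $Ct(1+|Y|)$. Their $L^2$ bracketing entropy at radius $t$ is therefore $O((S/t)^{2\kappa})$.

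For a class bounded by one, the expected supremum of $\sqrt n|\mathbb E_n-E|$ is at most a constant times the bracketing integral $\int_0^1(1+\log N_{[\,]}(t))^{1/2}dt$ (van der Vaart and Wellner, 1996, Theorem 2.14.2). Here that integral is $O(S^\kappa)$. By the bounded differences inequality, for large $n$ each supremum of $|\mathbb E_n-E|$ exceeds $\eta S^\kappa/4$ with probability at most $\exp(-cS^{2\kappa}\log^2n)$. Sum over $S=1,2,4,\dots$. □

From now on we work on this event. The true model is then a fit. For any fit,

$$|\psi A_p-\tilde\psi\tilde A_p|\le2\eta\langle s\rangle^\kappa,\tag{A.4}$$

and the same holds with $A_p^n$ in place of $A_p$. We have $|\tilde A_p(s)|\lesssim\langle s\rangle^{-1}$ and

$$\psi\,(A_p\tilde A_q-A_q\tilde A_p)=(\psi A_p-\tilde\psi\tilde A_p)\tilde A_q-(\psi A_q-\tilde\psi\tilde A_q)\tilde A_p.$$

Condition C4 therefore gives, for all $p,q$ and all real $s$,

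$$|A_p\tilde A_q-A_q\tilde A_p|+|A_p^n\tilde A_q-A_q^n\tilde A_p|\lesssim\eta\langle s\rangle^\rho.\tag{A.5}$$

Write $d_j=\tilde l(X_j)-l(X_j)$ and $d_j^u=\tilde u(X_j)-u(X_j)$.

**Lemma 4 (Alignment of the endpoints).** *For large $n$ and every fit, the sample variances of $(d_j)$ and $(d_j^u)$ are $O(\delta)$.*

*Proof.* By reflection it suffices to treat $(d_j)$. Hold the data fixed, and draw indices $j,k$ independently and uniformly from $\{1,\dots,n\}$. Given these, let $R\ge0$ be the sum of independent variables with densities $f_{X_j}(l(X_j)+\cdot)$ and $\tilde f_k(\tilde l(X_k)+\cdot)$. Put $Z=d_k-d_j$. Then $Z$ is symmetric, $|Z|\le4M$, and $EZ^2$ is twice the sample variance.

The characteristic functions of $R$ and $R+Z$ are $A^n_{0,l}\tilde A_{0,\tilde l}$ and $A^n_{0,\tilde l}\tilde A_{0,l}$. By (A.5) and the bound on $Z$, they differ by $O(\min\{|s|,\eta\langle s\rangle^\rho\})$.

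Let $P_{jk}$ be the distribution function of $R$ given $j,k$. For a fixed $\theta\in C_c^\infty(\mathbb R)$ with Fourier transform $\hat\theta$, put

$$\Gamma_{jk}(y)=\int\theta(v)P_{jk}(v/T-y)\,dv.$$

Parseval's identity, applied to the difference of the distribution functions of $R+Z$ and $R$, gives

$$|E\Gamma_{jk}(Z)-E\Gamma_{jk}(0)|\lesssim\int\min\Big\{1,\frac{\eta\langle s\rangle^\rho}{|s|}\Big\}|\hat\theta(s/T)|\,ds\lesssim\eta\log n+\eta T^\rho\lesssim\delta.\tag{A.6}$$

The bounds on the two densities show that $P_{jk}(y)=0$ for $y\le0$, that $P_{jk}(y)\le Cy^2$ everywhere, and that $P_{jk}(y)\ge cy^2$ on $[0,4M]$. By (A.2),

$$P_{jk}(y)=Q_{jk}(y)+O(y^{r+1})\qquad(0\le y\le1).$$

Here $Q_{jk}$ is a polynomial of degree at most $2r$ with bounded coefficients. Its lowest term is a multiple of $y^2$, with coefficient at least $1/(2M^2)$.

First take $\theta\ge0$, supported in $[-1/2,0]$, with integral one. Then $\Gamma_{jk}\ge0$ and $\Gamma_{jk}(0)=0$. If $Z\le-1/T$, then $\Gamma_{jk}(Z)\ge P_{jk}(|Z|/2)\ge cZ^2$. By (A.6) and symmetry,

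$$E[Z^2;\,|Z|\ge1/T]\lesssim\delta.\tag{A.7}$$

Next take $\theta$ supported in $[1,2]$, with integral one and vanishing moments of orders $1,\dots,\lfloor2r\rfloor$. For $|y|\le1/T$ the argument $v/T-y$ lies in $[0,3/T]$, so

$$\Gamma_{jk}(y)=Q_{jk}(-y)+O(T^{-r-1}).$$

Hence $\Gamma_{jk}(0)=O(\delta)$, and $\Gamma_{jk}(y)\ge cy^2-C\delta$ for $|y|\le1/T$. For $|y|\ge1/T$ we have $|\Gamma_{jk}(y)|\lesssim y^2$. Now (A.6) and (A.7) give $E[Z^2;\,|Z|<1/T]\lesssim\delta$. □

**Lemma 5 (Approximate Liouville theorem).** *Let $K_\pm$ be continuous on $\mathbb C_\pm$ and analytic inside, with $|K_\pm(z)|\lesssim\langle z\rangle$. Suppose that $J=K_+-K_-$ is continuously differentiable on $\mathbb R$, with*

$$|J(s)|\lesssim\delta\langle s\rangle^2\langle s/T\rangle^\rho,\qquad|J'(s)|\lesssim\langle s\rangle^2.$$

*Suppose also that, for a fixed $N$, $K_+(z)=\sum_{k=-N}^1a_kz^k+O(\delta T^2)$ on the segment $[iT,2iT]$. Then there are $b_0,b_1\in\mathbb C$ with*

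$$|K_+(s)-b_0-b_1s|\lesssim\delta\langle s\rangle^2\log n\quad(-T\le s\le T),\qquad|b_1-a_1|\lesssim\delta T\log n.$$

*Proof.* Fix an integer $m\ge1+\rho/2$. Let $W(z)=(1+z^2)(1+z^2/T^2)^m$ and $h=J/W$. On $\mathbb R$ we have $|h(s)|\lesssim\delta\langle s/T\rangle^{-2}$ and $|h'|\lesssim1$. For nonreal $z$ put

$$\mathcal C(z)=\frac1{2\pi i}\int\frac{h(t)}{t-z}\,dt.$$

Let $x=\operatorname{Re}z$. The range $|t-x|\le\delta$ contributes $O(\delta)$ to the integral: subtract $h(x)$, and use $|\int_{x-\delta}^{x+\delta}(t-z)^{-1}dt|\le\pi$. The range $\delta<|t-x|\le T$ contributes $O(\delta\log(T/\delta))$. The rest contributes at most $\|h\|_1/T\lesssim\delta$. Since $T/\delta\lesssim n$, we get $|\mathcal C|\lesssim\delta\log n$ everywhere.

By the Plemelj formulas, $\mathcal C$ extends continuously to each closed half-plane, with jump $h$. So the functions $K_\pm-W\mathcal C$ agree on $\mathbb R$ and form an entire function. By its growth, this function is a polynomial $B(z)=\sum_{k=0}^{2m+2}b_kz^k$. Thus

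$$|K_+(z)-B(z)|\lesssim\delta\langle z\rangle^2\log n\qquad(z\in\mathbb C_+,\ |z|\le2T).$$

It follows that $B(iTt)-\sum_ka_k(iTt)^k=O(\delta T^2\log n)$ for $1\le t\le2$. The powers $t^{-N},\dots,t^{2m+2}$ are linearly independent on $[1,2]$, so each coefficient obeys the same bound. This gives the claim about $b_1$. It also gives $|b_k|\lesssim\delta T^{2-k}\log n$ for $k\ge2$, so these terms of $B(s)$ total $O(\delta s^2\log n)$ for $|s|\le T$. □

**Proof of Theorem 2.** Put $\delta'=n^\gamma\delta$. By (3.3) we may take $\gamma$ so small that $\delta'T^2\to0$. Consider the selected fit, and define on $\mathbb R$

$$U_+=G_0\tilde A_{p_0}+G_1\tilde A_{p_1},\qquad U_-=H_0\tilde A_{q_0}+H_1\tilde A_{q_1}.$$

Lemma 2 and (A.5) give

$$|U_+-U_-|=\Big|\sum_{m,k}G_mH_k(\tilde A_{p_m}A_{q_k}-A_{p_m}\tilde A_{q_k})\Big|\lesssim\eta\langle s\rangle^{\rho+2}.\tag{A.8}$$

Lemma 2, (A.4) and C4 give

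$$\Big|1-\frac{\hat\psi}\psi U_+\Big|=\frac1{|\psi|}\Big|\sum_mG_m(\psi A_{p_m}-\hat\psi\tilde A_{p_m})\Big|\lesssim\eta\langle s\rangle^{\rho+2}.\tag{A.9}$$

The right side is $O(\delta\langle s\rangle^2)$ for $|s|\le T$. Since $\delta'T^2\to0$, it suffices to prove that $U_+(s)=1+O(\delta'\langle s\rangle^2)$ on that range.

*Step 1: analytic substitutes for $U_\pm$.* Let $\bar d=\mathbb E_nd_j$ and $\bar d^u=\min\{\mathbb E_nd_j^u,\bar d\}$. The true model is a fit and the selected fit is nearly the narrowest, so $\mathbb E_nd_j^u\le\bar d+\eta$. By Lemma 4,

$$\mathbb E_n(d_j-\bar d)^2+\mathbb E_n(d_j^u-\bar d^u)^2\lesssim\delta.\tag{A.10}$$

Put $\alpha_j(z)=e^{-iz\tilde l(X_j)}\tilde\phi_j(z)$, $\alpha_j^u(z)=e^{-iz\tilde u(X_j)}\tilde\phi_j(z)$ and $\omega_0=\omega_0^u=0$. Define

$$K_+(z)=\sum_mG_m(z)\,\mathbb E_n\big[e^{iX_j'\omega_m}\{1+iz(d_j-\bar d)\}\alpha_j(z)\big],$$

$$K_-(z)=e^{iz(\bar d^u-\bar d)}\sum_mH_m(z)\,\mathbb E_n\big[e^{iX_j'\omega_m^u}\{1+iz(d_j^u-\bar d^u)\}\alpha_j^u(z)\big].$$

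Because $\bar d^u\le\bar d$, the leading exponential in $K_-$ is bounded by one on $\mathbb C_-$. By (A.1) and Lemma 2(a), $|K_\pm(z)|\lesssim\langle z\rangle$ on $\mathbb C_\pm$ and $|K_\pm'(s)|\lesssim\langle s\rangle^2$ on $\mathbb R$.

If each factor in braces, of the form $1+it$, were replaced by $e^{it}$, then $K_\pm(s)$ would equal $e^{-is\bar d}U_\pm(s)$. Since $|e^{it}-1-it|\le t^2/2$, (A.10) gives

$$|K_\pm(s)-e^{-is\bar d}U_\pm(s)|\lesssim\delta s^2\qquad(s\in\mathbb R).\tag{A.11}$$

Together with (A.8), this yields $|K_+(s)-K_-(s)|\lesssim\delta\langle s\rangle^2\langle s/T\rangle^\rho$.

*Step 2: application of Lemma 5.* By (A.2), Lemma 2(c) and $\mathbb E_n|d_j-\bar d|\lesssim\sqrt\delta$, for large $y$,

$$K_+(iy)=P_0(1/y)+yP_1(1/y)+O\big((1+y\sqrt\delta)\,y^{1-r}\big).$$

Here $P_0$ and $P_1$ are polynomials of bounded degree, and the coefficients of $P_1$ are $O(\sqrt\delta)$. For $T\le y\le2T$ the remainder is $O(T^{1-r})$, and $T^{1-r}\le\delta T^2$. Lemma 5 therefore applies with $|a_1|\lesssim\sqrt\delta$. We obtain

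$$K_+(s)=b_0+b_1s+O(\delta\langle s\rangle^2\log n)\quad(|s|\le T),\qquad|b_1|\lesssim\sqrt\delta+\delta T\log n.\tag{A.12}$$

*Step 3: normalization.* By Lemma 2(b), $K_+(z)$ and $e^{-iz\bar d}\tilde A_{0,l}(z)/A_{0,l}(z)$ have the same value and derivative at zero. Hence $K_+(0)=1$ and

$$K_+'(0)=i\Big\{\mathbb E_n\Big[\int y\tilde f_j(y)dy-l(X_j)\Big]-E[Y^*-l(X)]-\bar d\Big\}=-i\bar d+O(\eta),$$

by (3.2), Lemma 3 and $E\varepsilon=0$.

Let $h(s)=K_+(s)-b_0-b_1s$. On $[-1,1]$ we have $\|h\|_\infty\lesssim\delta\log n$. For each fixed $k\ge2$, the derivative $h^{(k)}=K_+^{(k)}$ is bounded there uniformly in $n$. The Landau–Kolmogorov inequality on an interval states that

$$|h'(0)|\lesssim\|h\|_\infty+\|h\|_\infty^{1-1/k}\|h^{(k)}\|_\infty^{1/k}.$$

Since $\delta\ge n^{-1/2}$, a large $k$ gives $|h'(0)|\lesssim\delta'$. Thus $b_0=1+O(\delta')$ and $b_1=-i\bar d+O(\delta')$. The bound on $b_1$ in (A.12) then gives $\bar d^{\,2}\lesssim\delta+\delta'^2T^2\lesssim\delta'$.

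Finally, (A.11) and (A.12) show that, for $|s|\le T$,

$$U_+(s)=e^{is\bar d}(1-is\bar d)+O(\delta'\langle s\rangle^2)=1+O(\delta'\langle s\rangle^2).\qquad\square$$

### A.3. Results in Section 4

**Proof of Lemma 1.** On $[x'\beta(0),x'\beta(1)]$ we have $f_x(y)=1/x'\dot\beta(F_x(y))$. This gives C1(2) and C6(1). It also gives C3, with $\mathcal L$ a bounded set of linear functions. Since $\beta_k(1)\ne\beta_k(0)$ and $X_k$ has a conditional density, C2(1) holds.

Suppose that $\phi_X(z)=0$ almost surely. Then $z\ne0$. For some value $x_{-k}$ of the other covariates, the entire function $x_k\mapsto\int_0^1e^{izx'\beta(t)}dt$ vanishes on a set of positive measure, hence identically. The image of the measure $e^{izx_{-k}'\beta_{-k}(t)}dt$ under $\beta_k$ therefore has zero Fourier transform. This is impossible because $\beta_k$ is injective, so C2(2) holds.

For C6(2), integration by parts in $t$ gives

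$$is\,\phi_x(s)=\Big[\frac{e^{isx'\beta(t)}}{x'\dot\beta(t)}\Big]_0^1+\int_0^1\frac{x'\ddot\beta(t)}{(x'\dot\beta(t))^2}\,e^{isx'\beta(t)}dt.$$

Multiply by $xe^{-isx'\beta(\tau)}$ and average over $X$. The amplitudes are bounded and Lipschitz on the convex hull of $\mathcal X$, uniformly in $t$. Also $|\beta_k(t)-\beta_k(\tau)|\ge c|t-\tau|$. Integration by parts in $x_k$ therefore bounds the average at level $t$ by $C\min\{1,|s|^{-1}|t-\tau|^{-1}\}$. Hence $|\Phi_\tau(s)|\lesssim s^{-2}\log|s|$ for $|s|\ge2$, uniformly on $\mathcal T$. This gives C6(2) for every $\vartheta<1/2$. □

**Lemma 6 (Fluctuations).** *Assume C1–C5. Let $\zeta$ be a nonrandom measurable function with $\int_0^1|\zeta(s)|\,ds/s\le1$ and $|\zeta(s)|\le s^\lambda$ on $[1,T]$. Put $h(v)=\int_0^T\operatorname{Im}[e^{isv}\zeta(s)]\chi(s/T)\,ds/s$. Then*

$$|h|\lesssim T^\lambda,\qquad|h'|\lesssim T^{\lambda+1},\qquad\sup_bEh(Y-X'b)^2\lesssim T^{2\lambda-1}.$$

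*Moreover, with probability at least $1-C/n$,*

$$\sup_{b\in\mathcal B}|(\mathbb E_n-E)[Xh(Y-X'b)]|\lesssim v_n\sqrt{\log n},\qquad\sup_{b\in\mathcal B}\mathbb E_nh(Y_j-X_j'b)^2\lesssim T^{2\lambda-1}.$$

*The constants do not depend on $\zeta$.*

*Proof.* The first two bounds are immediate. The part of $h$ from $[0,1]$ is bounded by one. By Plancherel's identity, the rest has squared $L^2(\mathbb R)$ norm $O(T^{2\lambda-1})$. Since $f_Y\le M$, the third bound follows.

For the last two, apply Bernstein's inequality to $Xh$ and $h^2$ on an $n^{-2}$-net of $\mathcal B$, using $T\log n=o(n)$. The bound on $h'$ extends the result from the net to $\mathcal B$. □

The function $I_1(v)$ equals $\int_{-\infty}^{-Tv}\mathcal K$, where $\mathcal K$ is the inverse Fourier transform of $\chi$. This kernel is a Schwartz function with integral one, and all its moments of positive order vanish. Thus $I_1$ is bounded and has derivative $O(T)$. Taking $\zeta$ proportional to $1/\psi-1$, we see that all conclusions of Lemma 6 also hold for $I_\psi-\tau$, uniformly in $\tau$.

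**Proof of Theorem 3.** Write $\beta=\beta(\tau)$ and $\delta'=n^\gamma\delta_n$, with $\gamma$ small. In Steps 1–4, all bounds hold uniformly in $\tau\in\mathcal T$ with probability tending to one. Theorem 2 applies to both halves of the sample. Resetting $\hat\psi$ on $[0,1/n]$ preserves its conclusion, because $|\psi(s)-1|\lesssim|s|$.

*Step 1: the known-error score.* Let $m_\tau^o$ be the score that uses $\psi$. Its mean is

$$\bar m_\tau(b)=E\Big[X\Big\{\int\mathcal K(t)F_X(X'b-t/T)\,dt-\tau\Big\}\Big].$$

Since $F_x$ is Lipschitz, $\sup_b|\bar m_\tau-m_\tau|\lesssim1/T$. By C6(1), $F_X$ has a Taylor expansion about $X'\beta$ with remainder $O(|t|^r)$ at every increment $t$. The vanishing moments of $\mathcal K$ give $|\bar m_\tau(\beta)|\lesssim T^{-r}$. By Lemma 6 and (3.3), $|m_\tau^o(\beta)|\lesssim v_n\sqrt{\log n}$. For fixed $\tau$, Chebyshev's inequality gives $m_\tau^o(\beta)=O_p(v_n)$.

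*Step 2: the effect of $\hat\psi$ on the score.* Condition on the half that produced $\hat\psi$, and consider the other half. The conditional mean of $X(I_{\hat\psi}-I_\psi)(Y-X'\beta)$ is

$$-\frac1\pi\int_0^T\operatorname{Im}\Big[\Phi_\tau(s)\Big(\frac{\psi(s)}{\hat\psi(s)}-1\Big)\Big]\chi(s/T)\frac{ds}s.$$

By Theorem 2, the Cauchy–Schwarz inequality, C6(2) and (3.3), its size is at most a constant times

$$\frac1n+\delta'\log n+\delta'\int_1^Ts|\Phi_\tau(s)|\,ds\ \lesssim\ \delta'T^{1/2-\vartheta}\ \lesssim\ v_n\,n^\gamma\,T^{\kappa-\vartheta}\log n.$$

Since $\vartheta>\kappa$, this is $O(n^{-c}v_n)$ for small $\gamma$.

By Theorem 2 again, $(1/\hat\psi-1/\psi)/(C\delta'T^2)$ satisfies the hypotheses of Lemma 6. The deviation of the sample mean from the conditional mean is therefore $O(\delta'T^2v_n\sqrt{\log n})$, which is also $O(n^{-c}v_n)$. Adding the two halves,

$$|\hat m_\tau(\beta)-m_\tau^o(\beta)|\lesssim n^{-c}v_n.\tag{A.13}$$

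*Step 3: the Jacobian.* We have

$$\nabla\hat m_\tau(b)=\frac1\pi\int_0^T\operatorname{Re}\,\mathbb E_n\Big[\frac{X_jX_j'e^{is(Y_j-X_j'b)}}{\hat\psi_j(s)}\Big]\chi(s/T)\,ds.$$

Let $\Xi_b(s)=E[XX'e^{is(Y^*-X'b)}]$, which is $O(\langle s\rangle^{-1})$. By Hoeffding's inequality on a net of polynomial size, the average of $XX'e^{is(Y-X'b)}$ over either half is $\psi(s)\Xi_b(s)+O(\eta_n)$, uniformly in $0\le s\le T$ and $b\in\mathcal B$. Dividing by $\hat\psi$ gives $\Xi_b(s)+O(\delta'\langle s\rangle+\eta_n\langle s\rangle^\lambda)$. Hence

$$\sup_{b\in\mathcal B}|\nabla\hat m_\tau(b)-\nabla\bar m_\tau(b)|\lesssim\delta'T^2+\eta_nT^{\lambda+1}\lesssim n^{-c}.\tag{A.14}$$

Also, C6(1) gives $|f_X(X'\beta+t)-f_X(X'\beta)|\lesssim|t|$ for all $t$. Therefore

$$\nabla\bar m_\tau(b)=D_\tau+O(T^{-1}+|b-\beta|).\tag{A.15}$$

*Step 4: linearization.* The Jacobian of $m_\tau$ is $E[XX'f_X(X'b)]$ in the integrated sense. It is positive semidefinite everywhere and, by C1 and C6(1), uniformly positive definite near $\beta$. Integrating along rays from $\beta$ gives $|m_\tau(b)|\gtrsim\min\{|b-\beta|,1\}$.

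Steps 1–3 imply $\sup_{\mathcal B}|\hat m_\tau-m_\tau|\lesssim n^{-c}$. Since $|\hat m_\tau(\hat\beta)|\le|\hat m_\tau(\beta)|$, we get $|\hat\beta-\beta|\lesssim n^{-c}$.

Let $b^*=\beta-D_\tau^{-1}\hat m_\tau(\beta)$, which lies in $\mathcal B$ for large $n$. By (A.14) and (A.15), for $b=\hat\beta$ and for $b=b^*$,

$$\hat m_\tau(b)=D_\tau(b-b^*)+O(n^{-c}|b-\beta|).$$

The inequality $|\hat m_\tau(\hat\beta)|\le|\hat m_\tau(b^*)|$ now gives $|\hat\beta-b^*|\lesssim n^{-c}|b^*-\beta|$. By Step 1 and (A.13), after decreasing $c$,

$$\hat\beta-\beta=-D_\tau^{-1}m_\tau^o(\beta)+O(n^{-c}v_n).$$

The same argument applies to $\beta^o$. Since $D_\tau^{-1}m_\tau^o(\beta)=\mathbb E_n\xi_j(\tau)$, part (1) follows.

*Step 5: the variance.* Assume C7. Then $\psi\in L^2$, so $\varepsilon$ has a density $f_\varepsilon$, and

$$|f_Y(y+t|x)-f_Y(y|x)|\le M\|f_\varepsilon(\cdot+t)-f_\varepsilon\|_1.$$

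Thus $f_Y$ is bounded and continuous in $y$, uniformly in $(x,y)$.

Write $I_\psi-\tau=h_T+O(1)$, where $h_T$ is the term with frequencies in $[1,T]$. Then

$$\Lambda_T(w):=T^{-\lambda}h_T(a+w/T)=-\frac1\pi\int_{1/T}^1\operatorname{Im}\Big[e^{itw}\frac{e^{itTa}}{T^\lambda\psi(tT)}\Big]\chi(t)\frac{dt}t.$$

The fraction inside the brackets tends to $t^\lambda/c_\varepsilon$ by C7, and is $O(t^\lambda)$ by C4. Since $\lambda>1/2$, dominated convergence and Plancherel's identity show that $\Lambda_T$ converges in $L^2(\mathbb R)$ to a function $\Lambda$ with

$$\|\Lambda\|_2^2=\frac1{\pi|c_\varepsilon|^2}\int_0^1t^{2\lambda-2}\chi(t)^2dt.$$

It follows that, uniformly in $X$ and $\tau$,

$$T^{1-2\lambda}E[h_T(Y-X'\beta)^2\mid X]=\int\Lambda_T(w)^2f_Y(X'\beta+a+w/T\mid X)\,dw\to\|\Lambda\|_2^2\,f_Y(X'\beta+a\mid X).$$

Since $E\xi_j(\tau)=O(T^{-r})$, we get $T^{1-2\lambda}\operatorname{Var}\xi_j(\tau)\to V_\tau$ uniformly on $\mathcal T$.

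By C6(1), $f_Y(X'\beta+a|X)\ge P(|\varepsilon-a|<c_0)/M$. Suppose that this probability were zero, and take a nonzero $\theta\ge0$ in $C_c^\infty(1,2)$. Then

$$\int\theta(t)e^{-itTa}\psi(tT)\,dt=E\hat\theta(T(\varepsilon-a))$$

would decay faster than every power of $T$. By C7 it has exact order $T^{-\lambda}$, a contradiction. So $V_\tau$ is positive definite, uniformly on $\mathcal T$.

Finally, $|\xi_j(\tau)|\lesssim T^\lambda=o(\sqrt n\,T^{\lambda-1/2})$, so Lindeberg's condition holds. The bias is $O(T^{-r})=o(v_n)$. Part (2) now follows from part (1). □

**Proof of Theorem 4.** We first show that, with probability tending to one,

$$\sup_{\tau\in\mathcal T}\mathbb E_n|\hat\xi_j(\tau)-\xi_j(\tau)|^2\lesssim n^{-c}T^{2\lambda-1}.\tag{A.16}$$

There are three sources of error.

- By (A.14) and (A.15), $\hat D_\tau-D_\tau=O(n^{-c})$. By Lemma 6, this multiplies a term with mean square $O(T^{2\lambda-1})$.
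- Replacing $\hat\psi$ by $\psi$ contributes $O((\delta'T^2)^2T^{2\lambda-1})$, by Lemma 6 applied as in Step 2.
- Replacing $\hat\beta$ by $\beta$ contributes $O(T^{2\lambda+2}v_n^2\log n)$, because $|I_\psi'|\lesssim T^{\lambda+1}$.

By C5, each has the order claimed in (A.16).

The entries of $\xi_j(\tau_1)\xi_j(\tau_2)'$ are $O(T^{2\lambda})$ and have variance $O(T^{4\lambda-1})$. By Bernstein's inequality, their sample means differ from their expectations by $O_p(n^{-c}T^{2\lambda-1})$, uniformly over $\tau_1,\tau_2\in\mathcal T_n$.

Let $Z_j(\tau)$ be $\xi_{jk}(\tau)$, centered and scaled to unit variance. By Step 5, $|Z_j(\tau)|\lesssim\sqrt T$. The preceding bounds have two consequences. First, the correlation matrix of the Gaussian bootstrap vector differs entrywise from that of $(Z_j(\tau))_{\tau\in\mathcal T_n}$ by $O_p(n^{-c})$. Second, by Theorem 3(1) and $T^{-r}\lesssim n^{-c}v_n$,

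$$\max_{\tau\in\mathcal T_n}\Big|\frac{\hat\beta_k(\tau)-\beta_k(\tau)}{\hat\sigma(\tau)}+\sqrt n\,\mathbb E_nZ_j(\tau)\Big|=O_p(n^{-c}).$$

We now use three results of Chernozhukov, Chetverikov and Kato (2017, Proposition 2.1; 2015, Theorems 2 and 3). They concern centered vectors in $\mathbb R^p$, $p\ge2$, with unit variances.

1. For $n$ independent copies with entries bounded by $B\ge1$, the maximum coordinate of the normalized sum is within $C\{B^2\log^7(pn)/n\}^{1/6}$, in Kolmogorov distance, of the Gaussian maximum with the same covariance.
2. Two Gaussian maxima whose covariances differ entrywise by at most $\Delta$ are within $C\Delta^{1/3}\max\{1,\log(p/\Delta)\}^{2/3}$ in that distance.
3. A Gaussian maximum lies in any given interval of length $t$ with probability at most $Ct\sqrt{\log p}$.

Apply these to $(\pm Z_j(\tau))_{\tau\in\mathcal T_n}$, with $p\le2n$ and $B\lesssim\sqrt T$. By the first and third, the law of the maximal absolute $t$-statistic is within $o(1)$ of that of the corresponding Gaussian maximum. By the second, the bootstrap law is within $o_p(1)$ of the same law. That law is continuous, so the coverage probability tends to $1-\alpha$. □
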